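# A SHORT CONVERGENCE PROOF FOR THE IMPLICIT DETERMINANT METHOD FOR THE $H_\infty$-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the result of Freitag, Spence, and Van Dooren [*SIAM J. Matrix Anal. Appl.*, 35 (2014), pp. 619–635] that yields local quadratic convergence of the implicit determinant method for the $H_\infty$-norm. The hypotheses are theirs: the system is stable, its norm exceeds that of the feedthrough matrix, the critical Hamiltonian eigenvalue is double and defective, and the bordering vector is not orthogonal to the relevant null vector. In place of computing frequency derivatives from a Jordan chain, we read off the order of a zero from a determinant and find the sign by connectedness. The same argument treats a single Jordan block of any dimension, and shows that the Newton Jacobian is nonsingular exactly when this dimension is two. Under corresponding local hypotheses it also covers descriptor and discrete time systems.

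**Key words.** $H_\infty$-norm, Hamiltonian matrix, bordered matrix, Newton method

**AMS subject classifications.** 15A18, 93C80, 65F15

## 1. Introduction.

The $H_\infty$-norm measures the largest gain of a linear system over all frequencies, and is a basic quantity in robust control. In this paper we simplify the theory behind the method proposed in [7] for computing it.

Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$, and $D\in\mathbb C^{m\times p}$, and suppose that $A$ is stable, so that its spectrum lies in the open left half-plane. The system

$$\dot x=Ax+Bu,\qquad y=Cx+Du \tag{1.1}$$

has the transfer matrix $G(s)=C(sI-A)^{-1}B+D$, and the number to be computed is

$$\gamma^*:=\|G\|_\infty=\sup_{\omega\in\mathbb R}\sigma_{\max}(G(i\omega)). \tag{1.2}$$

The classical algorithms [2, 3, 4] follow an idea of Byers [5] and repeatedly compute the imaginary eigenvalues of a Hamiltonian matrix. Freitag, Spence, and Van Dooren [7] instead define a real function $f(\gamma,\omega)$ by a bordered linear system and apply Newton's method to $f=f_\omega=0$. This technique, the implicit determinant method [16], comes from bifurcation theory [9]. It was applied to the distance to instability in [6]; see [12] for a recent survey.

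The main theoretical result of [7] consists of its Theorem 2.4 and Lemma 3.1. Under the assumptions recalled in section 2, with a Jordan block of dimension two, it states that the bordered matrix is nonsingular at the critical point $(\gamma^*,\omega^*)$, that $f_\gamma$ has an explicit positive value along the nearby curve $f=0$, and that

$$f_\omega(\gamma^*,\omega^*)=0,\qquad f_{\omega\omega}(\gamma^*,\omega^*)>0. \tag{1.3}$$

Most of the work in [7] goes into (1.3). The bordered system is differentiated twice in $\omega$. Orthogonality of left and right eigenvectors gives $f_\omega=0$. The derivative of the solution vector is then converted into a generalized eigenvector, which gives $f_{\omega\omega}\ne0$. Finally, the sign is found by expanding the curve $f=0$ about its maximum.

We replace these steps by two observations. First, $f(\gamma^*,\cdot)$ is a characteristic polynomial multiplied by a nonvanishing function, so the order of its zero is the algebraic multiplicity. Second, $f$ has no zeros with $\gamma>\gamma^*$, so locally it has one sign there. No formula for an $\omega$-derivative, no generalized eigenvector, and no parametrization of the curve is needed. Nor do we invoke the level set theorem of [3]: we use only its elementary direction, and prove that below.

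The tools themselves are known. Cramer's rule and the Schur complement both appear in [7], where they identify the zero set of $f$. That paper also remarks, with reference to [1], that $f$ inherits derivative information from the determinant, although its proof of (1.3) proceeds as described above. The preservation of multiplicities under bordering is classical (see [15, sections 2.3 and 3.1] and [8]), as is the differentiation formula we use for $f_\gamma$. Multiple eigenvalues are related to critical points of eigencurves of general pencils in [14]. Our contribution is the shorter proof obtained by combining these tools with the sign argument.

The paper is arranged as follows. Section 2 collects the linear algebra, and section 3 proves the main result. Section 4 draws the conclusion for Newton's method. Section 5 contains an example and the extension to other classes of systems.

## 2. Reformulation of the problem.

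We keep the notation of [7]. The parameters $\gamma>0$ and $\omega$ are real. Put

$$R(\gamma)=D^HD-\gamma^2I,\qquad N=\begin{bmatrix}B\\ C^HD\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},$$

and define the Hermitian matrix

$$\mathcal H(\gamma,\omega)=\begin{bmatrix}0&A-i\omega I&B\\ A^H+i\omega I&C^HC&C^HD\\ B^H&D^HC&R(\gamma)\end{bmatrix}. \tag{2.1}$$

Vectors $z\in\mathbb C^{2n+p}$ are partitioned accordingly into $z_1,z_2\in\mathbb C^n$ and $z_3\in\mathbb C^p$. When $R(\gamma)$ is nonsingular, the associated Hamiltonian matrix is

$$H(\gamma)=\begin{bmatrix}A&0\\ C^HC&-A^H\end{bmatrix}+NR(\gamma)^{-1}\begin{bmatrix}-D^HC&B^H\end{bmatrix}. \tag{2.2}$$

The following assumption is in force in sections 2–4.

**ASSUMPTION 2.1.** *The matrix $A$ is stable, $\gamma^*=\|G\|_\infty>\sigma_{\max}(D)$, and $i\omega^*$ is a pure imaginary eigenvalue of $H(\gamma^*)$ whose eigenspace is spanned by one vector $x^*$. Its algebraic multiplicity is denoted by $k$.*

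The setting of [7] is the case $k=2$. Theorem 2.4 there asks that $\gamma^*$ not be a singular value of $D$. This is equivalent to $\gamma^*>\sigma_{\max}(D)$, because letting $\omega\to\infty$ in (1.2) gives $\gamma^*\ge\sigma_{\max}(D)$.

We begin with the Schur complement calculation of [7], keeping track of the multiplicity.

**LEMMA 2.2.** *The function $\det\mathcal H(\gamma^*,\cdot)$ has a zero of order exactly $k$ at $\omega^*$, and $\ker\mathcal H(\gamma^*,\omega^*)$ is spanned by*

$$z^*=\begin{bmatrix}Jx^*\\ -R(\gamma^*)^{-1}N^HJx^*\end{bmatrix}.$$

*Proof.* The matrix $R=R(\gamma^*)$ is negative definite. By (2.2), its Schur complement in $\mathcal H(\gamma^*,\omega)$ is

$$\begin{bmatrix}0&A-i\omega I\\ A^H+i\omega I&C^HC\end{bmatrix}-NR^{-1}N^H=(H(\gamma^*)-i\omega I)J.$$

Since $\det J=1$, we obtain

$$\det\mathcal H(\gamma^*,\omega)=\det R\,\det(H(\gamma^*)-i\omega I),$$

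and the first claim follows from the definition of algebraic multiplicity. Since $J^2=-I$, the kernel of the Schur complement at $\omega^*$ is spanned by $Jx^*$. The last block row of (2.1) determines the remaining component of $z^*$. ∎

Next we record how $\mathcal H$ is related to the norm. This is a form of the elementary direction of the level set theorem [3].

**LEMMA 2.3.** *If $\mathcal H(\gamma,\omega)z=0$ and $z\neq0$, then $z_3\ne0$ and $\gamma\le\gamma^*$.*

*Proof.* The matrix $A-i\omega I$ is nonsingular, so the first block row gives $z_2=(i\omega I-A)^{-1}Bz_3$. If $z_3=0$, then $z_2=0$, and the second block row gives $z_1=0$. Hence $z_3\neq0$. Moreover,

$$\begin{aligned}0=z^H\mathcal Hz&=2\operatorname{Re}\big(z_1^H[(A-i\omega I)z_2+Bz_3]\big)+\|Cz_2+Dz_3\|^2-\gamma^2\|z_3\|^2\\&=\|G(i\omega)z_3\|^2-\gamma^2\|z_3\|^2.\end{aligned}$$

Thus $\gamma\le\sigma_{\max}(G(i\omega))\le\gamma^*$. ∎

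For $v\in\mathbb C^{2n}$, define the Hermitian bordered matrix

$$T(\gamma,\omega)=\begin{bmatrix}\mathcal H(\gamma,\omega)&w\\ w^H&0\end{bmatrix},\qquad w=\begin{bmatrix}v\\0\end{bmatrix}\in\mathbb C^{2n+p}. \tag{2.3}$$

For $k=2$ the next statement is [7, Theorem 2.4]. Its proof is Keller's bordering argument [11], which we include for completeness.

**THEOREM 2.4.** *Under Assumption 2.1, the matrix $T(\gamma^*,\omega^*)$ is nonsingular if $v^HJx^*\ne0$.*

*Proof.* We have $w^Hz^*=v^HJx^*\neq0$. Suppose that $\mathcal H(\gamma^*,\omega^*)z+\varphi w=0$ and $w^Hz=0$. Multiplying the first equation by $(z^*)^H$ gives $\varphi=0$. Then $z$ is a multiple of $z^*$, and the second equation gives $z=0$. ∎

## 3. The implicit determinant method.

Let $v^HJx^*\ne0$. By Theorem 2.4, the system

$$T(\gamma,\omega)\begin{bmatrix}z(\gamma,\omega)\\ f(\gamma,\omega)\end{bmatrix}=e,\qquad e=\begin{bmatrix}0\\1\end{bmatrix}, \tag{3.1}$$

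defines smooth functions $z$ and $f$ near $(\gamma^*,\omega^*)$. The function $f=e^HT^{-1}e$ is real, and Cramer's rule gives

$$f(\gamma,\omega)=\frac{\det\mathcal H(\gamma,\omega)}{\det T(\gamma,\omega)}. \tag{3.2}$$

We can now prove the main result.

**THEOREM 3.1.** *Let Assumption 2.1 hold and let $v^HJx^*\ne0$. Then, throughout a neighborhood of $(\gamma^*,\omega^*)$,*

$$f_\gamma(\gamma,\omega)=2\gamma\|z_3(\gamma,\omega)\|^2>0. \tag{3.3}$$

*Furthermore, $k$ is even, and there is a constant $c>0$ such that*

$$f(\gamma^*,\omega)=c(\omega-\omega^*)^k+\mathcal O(|\omega-\omega^*|^{k+1}). \tag{3.4}$$

*In particular, $f=f_\omega=0$ at $(\gamma^*,\omega^*)$. At this point $f_{\omega\omega}>0$ if $k=2$, and $f_{\omega\omega}=0$ otherwise.*

*Proof.* By (3.2) and Lemma 2.2, the expansion (3.4) holds with some real $c\ne0$. In particular, $f(\gamma^*,\omega^*)=0$.

The only nonzero block of $T_\gamma$ is $-2\gamma I$, in the position of $R(\gamma)$. Therefore

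$$f_\gamma=-(T^{-1}e)^HT_\gamma(T^{-1}e)=2\gamma\|z_3\|^2.$$

At $(\gamma^*,\omega^*)$ the system (3.1) reads $\mathcal Hz=0$, $w^Hz=1$, so $z_3\ne0$ by Lemma 2.3. By continuity, (3.3) holds on an open disc centered at this point.

Consider the half of this disc where $\gamma>\gamma^*$. By (3.2) and Lemma 2.3, $f$ has no zero there. By (3.3), it is positive on the radius $\omega=\omega^*$. The half-disc is connected, so $f$ is positive on all of it. Letting $\gamma\downarrow\gamma^*$ gives $f(\gamma^*,\omega)\ge0$ on both sides of $\omega^*$. In (3.4) this forces $k$ to be even and $c$ to be positive. ∎

For $k=2$, Theorem 3.1 contains every assertion of [7, Lemma 3.1]. It also shows that (3.3), obtained there on the curve $f=0$, holds off that curve.

## 4. Computation of $\|G\|_\infty$.

The algorithm of [7] is Newton's method for the two real equations

$$g(\gamma,\omega):=\begin{bmatrix}f(\gamma,\omega)\\ f_\omega(\gamma,\omega)\end{bmatrix}=0. \tag{4.1}$$

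We use the standard local convergence theorem [13, section 10.2]: if $g$ is $C^2$ near a zero at which its Jacobian is nonsingular, then the Newton iterates from every sufficiently close starting point are defined and converge to that zero at least quadratically.

**COROLLARY 4.1.** *Let Assumption 2.1 hold and let $v^HJx^*\neq0$. Then $(\gamma^*,\omega^*)$ solves (4.1), and the Jacobian of $g$ there is nonsingular if and only if $k=2$. In that case Newton's method, started sufficiently close to $(\gamma^*,\omega^*)$, converges to it at least quadratically.*

*Proof.* By Theorem 3.1, at $(\gamma^*,\omega^*)$ we have $g=0$ and

$$\det\begin{bmatrix}f_\gamma&f_\omega\\ f_{\omega\gamma}&f_{\omega\omega}\end{bmatrix}=f_\gamma f_{\omega\omega}.$$

This is positive for $k=2$ and zero otherwise. For $k=2$ the quoted theorem applies, since $g$ is smooth. ∎

## 5. An example and an extension.

We first show that every even value of $k$ occurs. Thus the condition $k=2$ in Corollary 4.1 does not follow from the other hypotheses.

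**EXAMPLE 5.1.** *Let $q$ be the Butterworth polynomial of degree $n$, that is, the monic stable polynomial with $|q(i\omega)|^2=1+\omega^{2n}$. Let $(A,B,C)$ be the companion realization of $G=1/q$, let $D=0$, and take $v=\left[\begin{smallmatrix}0\\ C^H\end{smallmatrix}\right]$. Here $\gamma^*=1$ and $\omega^*=0$.*

Consider (3.1) with right-hand side $te$, where $t$ is a scalar. The first and last block rows give $z_2=(i\omega I-A)^{-1}Bz_3$ and $Cz_2=t$, so $z_3=q(i\omega)t$. The second gives $z_1=(t+f)(i\omega I-A)^{-H}C^H$, and the third then gives $t+f=\gamma^2|q(i\omega)|^2t$. Taking $t=0$ shows that $T$ is always nonsingular. Taking $t=1$ gives

$$f(\gamma,\omega)=\gamma^2(1+\omega^{2n})-1.$$

By (3.2), $\mathcal H(1,0)$ is singular. As $T(1,0)$ is nonsingular, no nonzero vector of $\ker\mathcal H(1,0)$ is orthogonal to $w$, so this kernel is one-dimensional. The Schur complement in the proof of Lemma 2.2 now shows that the hypotheses of Theorem 3.1 hold. Since $f(1,\omega)=\omega^{2n}$, we have $k=2n$.

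### 5.1. Extension to descriptor and discrete time systems.

These two extensions are announced in [7], and the first is tested numerically there. The discrete distance to instability is treated in [10, Chapter 3]. Since our argument never computes a derivative of $\mathcal H$ with respect to $\omega$, it covers both at once.

Let $P(\omega)\in\mathbb C^{n\times n}$ be smooth and nonsingular for real $\omega$ near $\omega^*$, and put $F(\omega)=D-CP(\omega)^{-1}B$. Replace $A-i\omega I$ and $A^H+i\omega I$ in (2.1) by $P(\omega)$ and $P(\omega)^H$, and define $T$, $z$, and $f$ by (2.3) and (3.1).

**THEOREM 5.2.** *In this setting, let $\gamma^*>0$ and suppose that*

(a) *$\sigma_{\max}(F(\omega))\le\gamma^*$ for all $\omega$ near $\omega^*$;*

(b) *$\ker\mathcal H(\gamma^*,\omega^*)$ is spanned by a vector $z^*$ with $w^Hz^*\ne0$;*

(c) *$\det\mathcal H(\gamma^*,\cdot)$ has a zero of finite order $k$ at $\omega^*$.*

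*Then $T(\gamma^*,\omega^*)$ is nonsingular, and the conclusions of Theorem 3.1 and Corollary 4.1 hold.*

*Proof.* Conditions (b) and (c) take the place of Lemma 2.2 and of the hypothesis $v^HJx^*\neq0$. In the proof of Lemma 2.3 we now have $z_2=-P(\omega)^{-1}Bz_3$ and $Cz_2+Dz_3=F(\omega)z_3$, so by (a) that lemma holds for $\omega$ near $\omega^*$. The proofs of Theorem 2.4, Theorem 3.1, and Corollary 4.1 then apply unchanged on a sufficiently small disc. ∎

For a descriptor system take $P(\omega)=A-i\omega E$, where $E$ may be singular. Then $\mathcal H(\gamma^*,\omega)$ is a linear pencil in $\omega$. Condition (c) says that this pencil is regular and has $\omega^*$ as an eigenvalue of algebraic multiplicity $k$.

For a discrete time system take $P(\omega)=A-e^{i\omega}E$. Multiplying the second block row of $\mathcal H(\gamma^*,\omega)$ by $\lambda=e^{i\omega}$ gives a linear pencil in $\lambda$. Since $d\lambda/d\omega\ne0$, condition (c) has the same meaning for this pencil and its eigenvalue $e^{i\omega^*}$.

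## 6. Conclusions.

We have reproved the nondegeneracy and local convergence results of [7] under their original hypotheses. The order of the zero of $f(\gamma^*,\cdot)$ comes from a determinant, and its sign comes from the absence of zeros above the level $\gamma^*$. Neither step depends on the dimension of the Jordan block or on linearity in the frequency.

As in [7], the analysis is local and assumes a one-dimensional kernel. It does not guarantee convergence to the global peak from an arbitrary starting point.
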